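# Separating Smooth from Sparse Piecewise Constant Loadings in Space-Factor-Guided Functional Principal Component Analysis: Minimax Rates and the Price of Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Space-factor-guided functional principal component analysis (SF-FPCA) describes curves from $p$ brain regions through loadings that add a smooth spatial trend to a sparse, piecewise constant matrix. Its existing theory concerns identifiability. We determine how accurately the trend can be estimated, up to rotation, when at most $k$ regions depart from it and there are at most $G$ pieces of arbitrary shape. We assume strong factors, Gaussian errors of known variance $\sigma^2$, a well-conditioned basis of fixed size spanning a nonnegative function, and a small enough ratio $k/p$. With $N$ measurements per region and $\kappa=\max(1,k/\sqrt p)$, the minimax rate is

$$\frac{\sigma}{\sqrt{Np}}\,R,\qquad R=\max_{1\le g\le G}g^{-1/2}\kappa^{(2g-2)/(2g-1)},$$

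with constants free of $k$ and $G$. This rate is attainable when only one of $k$ and $G$ is known. It is not attainable when both are unknown: $R$ must then be replaced by $R^{17/16}$, and this power is sharp. We also characterize all polynomial rates that one estimator can achieve simultaneously over a bounded range of $G$.

*Key words and phrases:* Adaptive estimation; factor analysis; high-dimensional functional data; mean-shift contamination; minimax lower bound

## 1 Introduction

Regional brain atrophy is closely tied to cognitive decline in Alzheimer's disease. Nearby regions of interest (ROIs) tend to behave alike, yet anatomical differences produce abrupt changes. Wen, Li, Kong and Lin (2025) introduced SF-FPCA to represent both features. Their loading matrix is a smooth function of the ROI coordinates plus a matrix $\mathbf B$ with two kinds of structure: most of its rows vanish, and its rows take few distinct values. They use sparsity to obtain identifiability, and regard the pieces as an aid to interpretation. Their algorithm has one penalty for each structure, and both penalties are tuned by cross-validation.

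This raises two questions. Firstly, how accurately can any method separate the smooth trend from $\mathbf B$? Secondly, can that accuracy be reached when both the sparsity $k$ and the number of pieces $G$ must be learned from the data?

Related theory falls into three groups. The first assumes separated levels and recovers the pieces, as in subgroup analysis (Ma and Huang, 2017) and step-and-smooth decomposition (Vinas and Amini, 2023). It does not cover levels that differ by less than the noise.

The second group uses sparsity alone. For $p$ unit-variance Gaussian observations with a common mean, of which $k$ are arbitrarily shifted, Kotekal and Gao (2024) obtained the minimax rate for all $k<p/2$ and showed that $k$ need not be known. Their rate is $k/\{p\sqrt{\log(ek^2/p)}\}$ for $\sqrt p<k\le p/4$. Diakonikolas et al. (2026) studied other noise distributions. These results do not exploit repeated values among the shifts.

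The third group uses the number of values alone. The mixing distribution of a $G$-component mixture has minimax rate $p^{-1/(4G-2)}$ for fixed $G$ (Heinrich and Kahn, 2018; Wu and Yang, 2020). This theory concerns identically distributed observations, and the rate does not reflect a dominant component.

We treat the two structures together, allowing membership of the pieces to depend arbitrarily on location. Our results hold for small $k/p$, under the Gaussian, fixed-basis and strong-factor conditions of Section 2. Theorem 1 gives the minimax rate uniformly in $k$ and $G$. The two rates above are its extreme cases. Theorems 2 and 3 show that adapting to both $k$ and $G$ has a polynomial cost, although adapting to either one is free, and they determine that cost. To our knowledge, both the joint rate and this obstruction are new even in the location model.

Several tools come from earlier work. Estimating a null mean from the empirical characteristic function follows Jin and Cai (2007) and Kotekal and Gao (2024). Moment matching on interlacing atoms, and squaring a polynomial when only one measure has few atoms, appear in Wu and Yang (2020). Our extrapolation step is a version of Turán's lemma (see Nazarov, 1993) in which the exponents vary with the ROI. Studying adaptation through a modulus between two classes follows Cai and Low (2005).

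Section 2 states the model and the results, and Section 3 constructs the estimators. Section 4 works out examples, and Section 5 discusses limitations. The upper and lower bounds are proved in Supplementary Materials A and B, which follow the discussion.

## 2 Model

The SF-FPCA model for subject $i=1,\dots,n$ is

$$\mathbf X_i(t)=(\mathbf B+\mathbf M\boldsymbol\eta)\mathbf h_i(t)+\mathbf u_i(t).$$

Here $\mathbf h_i(t)\in\mathbb R^q$ contains the factor processes. Row $j$ of the known $p\times\tau$ matrix $\mathbf M$, written $\mathbf M_j'$, contains $\tau>q$ basis functions evaluated at ROI $j$. The smooth trend is $\mathbf M\boldsymbol\eta$.

Subject $i$ is measured at $n_i$ time points. Put $N=\sum_i n_i$, and collect the measurements into the $p\times N$ matrix

$$\mathbf X=(\mathbf B+\mathbf M\boldsymbol\eta)\mathbf H'+\mathbf U. \tag{1}$$

For a fixed $\lambda\in(0,1]$, we impose the following conditions.

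(C1) $\|\mathbf M_j\|\le1$ for all $j$, and the ROIs are split into known sets $J_1,J_2$ with $p^{-1}\sum_{j\in J_a}\mathbf M_j\mathbf M_j'\succeq\lambda\mathbf I_\tau$ for $a=1,2$.

(C2) Some unit vector $\mathbf e_0$ satisfies $\mathbf M_j'\mathbf e_0\ge0$ for all $j$.

(C3) $\lambda\mathbf I_q\preceq N^{-1}\mathbf H'\mathbf H\preceq\lambda^{-1}\mathbf I_q$.

(C4) Given $\mathbf H$, the entries of $\mathbf U$ are independent $\mathcal N(0,\sigma^2)$ variables, and $\sigma>0$ is known.

Condition (C1) says that the basis is well conditioned on two parts of the brain. Condition (C2) holds for B-splines and for any basis spanning the constants, and is used only in the lower bounds. Condition (C3) says that the factors are strong. All probabilities are conditional on $\mathbf H$. Our estimators do not use $\mathbf H$, whereas our lower bounds hold for every $\mathbf H$ satisfying (C3), even if it is revealed.

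For integers $k\ge0$ and $G\ge2$, let $\mathcal P(k,G)$ consist of the pairs $(\boldsymbol\eta,\mathbf B)$ such that $\boldsymbol\eta'\boldsymbol\eta=\mathbf I_q$ and $\mathbf B$ has at most $k$ nonzero rows, which take at most $G-1$ distinct values. Thus $G$ counts the zero piece, and $G>k$ imposes sparsity alone. The levels and the locations of the pieces are unrestricted. For $p>1/\lambda$, deleting any $\lceil\lambda p\rceil$ rows of $\mathbf M$ preserves its rank. Hence the sparsity condition (I1) of Wen et al. (2025) holds whenever $k\le\lambda p/(2q)$.

We treat the rotation of the factors as a nuisance and use the loss

$$\ell(\widehat{\boldsymbol\eta},\boldsymbol\eta)=\|\widehat{\boldsymbol\eta}\widehat{\boldsymbol\eta}'-\boldsymbol\eta\boldsymbol\eta'\|_F .$$

We say that an estimator has *inflation at most $\rho$* on a class $\mathcal P$ if

$$\inf_{(\boldsymbol\eta,\mathbf B)\in\mathcal P}\mathbb P\Big\{\ell(\widehat{\boldsymbol\eta},\boldsymbol\eta)\le\frac{\sigma\rho}{\sqrt{Np}}\Big\}\ge0.9 .$$

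Inflation thus measures the error relative to the parametric rate. Define

$$\kappa(k)=\max(1,k/\sqrt p),\qquad R(k,G)=\max_{1\le g\le G}g^{-1/2}\kappa(k)^{(2g-2)/(2g-1)}. \tag{2}$$

The positive constants $c,C,C_0$ below depend only on $(\lambda,q,\sigma)$.

**Theorem 1.** *Assume (C1)–(C4) and $N,p\ge C_0$. Let $k\le\lambda p/50$ and $G\ge2$.*

*(a) There is an estimator that uses $G$ but not $k$ and has inflation at most $CR(k,G)$ on $\mathcal P(k,G)$. The same is true of an estimator that uses $k$ but not $G$.*

*(b) No estimator has inflation at most $cR(k,G)$ on $\mathcal P(k,G)$.*

Writing $\kappa=\kappa(k)$ and maximizing in (2) gives

$$R(k,G)\asymp\begin{cases}G^{-1/2}\kappa^{1-1/(2G-1)},&G\le\log\kappa,\\ \kappa/\sqrt{\log(e\kappa)},&G>\log\kappa.\end{cases}$$

The parametric rate therefore holds exactly when $k=O(\sqrt p)$. Beyond that point, the piecewise structure improves on sparsity alone by an unbounded factor exactly when $G=o(\log\kappa)$.

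**Theorem 2.** *Assume (C1)–(C4) and $N,p\ge C_0$.*

*(a) One estimator, using neither $k$ nor $G$, has inflation at most $CR(k,G)^{17/16}$ on every $\mathcal P(k,G)$ with $k\le\lambda p/50$ and $G\ge2$.*

*(b) Fix $0<\gamma<17/16$ and $C'>0$. For all sufficiently large $p$, no estimator has inflation at most $C'R(k,G)^\gamma$ on every $\mathcal P(k,G)$ with $k\le\lambda p/50$ and $G\in\{2,3\}$.*

The next result describes all the ways in which the cost can be shared among different numbers of pieces. Since the classes are nested, it suffices to consider nondecreasing exponents.

**Theorem 3.** *Assume (C1)–(C4) and $N,p\ge C_0$. Fix $\bar G\ge3$ and $0<\beta_2\le\dots\le\beta_{\bar G}$. Suppose that*

$$\beta_g\ge\frac{2g-2}{2g-1}\quad(2\le g\le\bar G),\qquad \frac g{\beta_g}+\frac{g-1}{\beta_{g+1}}\le2g\quad(2\le g<\bar G). \tag{3}$$

*Then one estimator has inflation at most $C\kappa(k)^{\beta_G}$ on every $\mathcal P(k,G)$ with $k\le\lambda p/50$ and $2\le G\le\bar G$. If (3) fails, then for any fixed constant in place of $C$ and all sufficiently large $p$, no estimator has this property.*

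The minimax exponents violate the second inequality in (3) for every $g$. The obstruction is that a matrix with many nonzero rows and $g$ pieces can imitate one with fewer nonzero rows and $g+1$ pieces.

**Proposition 1.** *Assume (C1)–(C4) and $N,p\ge C_0$. Let $g\ge2$ and $\sqrt p\le k_1\le k_2\le\lambda p/50$. For some $c_g>0$ depending only on $(g,\lambda)$, no estimator has inflation at most*

$$c_g\,\kappa(k_2)^{1/2}\kappa(k_1)^{(g-1)/(2g)}$$

*on $\mathcal P(k_1,g+1)\cup\mathcal P(k_2,g)$.*

## 3 Estimation Procedure

We reduce (1) to $q$ scalar regressions. For each, we retain the decompositions that agree with the data at low frequencies and select the simplest one. Numerical constants are not optimized.

### 3.1 Initial Value

Let $\mathbf V\in\mathbb R^{N\times q}$ contain the leading right singular vectors of $\mathbf X_{J_1}$, the rows of $\mathbf X$ indexed by $J_1$. With $\mathbf A=\mathbf H'\mathbf V/\sigma$,

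$$\mathbf X_{J_2}\mathbf V/\sigma=\mathbf M_{J_2}\boldsymbol\eta\mathbf A+\mathbf B_{J_2}\mathbf A+\mathbf U_{J_2}\mathbf V/\sigma .$$

Given $\mathbf X_{J_1}$, each column follows the model

$$y_j=\mathbf M_j'\theta+b_j+z_j,\qquad j\in J_2, \tag{4}$$

with independent standard normal $z_j$. For a vector $b$, let $k(b)$ be its number of nonzero entries. Let $G(b)$ be the least $G\ge2$ such that these entries take at most $G-1$ values. On $\mathcal P(k,G)$, every column satisfies $k(b)\le k$ and $G(b)\le G$.

Write $\langle x_j\rangle=p^{-1}\sum_{j\in J_2}x_j$. The initial value $\bar\theta$ is the minimizer of $\langle|y_j-\mathbf M_j'\theta|\rangle$ with the smallest norm.

### 3.2 Screening Step

Set $L=4/\lambda$, $K=10^5q$ and $\omega_\nu=1/(2L\sqrt\nu)$. For a candidate pair $(\theta,b)$, define

$$\widehat\Psi(\omega,v)=e^{\omega^2/2}\big\langle e^{\mathrm i\omega(y_j-\mathbf M_j'\bar\theta)+\mathrm iv'\mathbf M_j}\big\rangle,\qquad
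\Psi_{\theta,b}(\omega,v)=\big\langle e^{\mathrm i\omega\{\mathbf M_j'(\theta-\bar\theta)+b_j\}+\mathrm iv'\mathbf M_j}\big\rangle .$$

Call the pair *compatible* if $\|\theta-\bar\theta\|<L$ and, for all integers $\nu\ge1$ and $|l|\le\nu$,

$$\sup_{\|v\|\le4\sqrt\nu}\big|\widehat\Psi(l\omega_\nu,v)-\Psi_{\theta,b}(l\omega_\nu,v)\big|<K^\nu p^{-1/2}. \tag{5}$$

This definition involves neither $k$ nor $G$.

### 3.3 Determining the sparsity and the number of pieces

Choose a compatible pair by one of the following rules.

- (R1) If $G$ is given, minimize $k(b)$ subject to $G(b)\le G$.
- (R2) If $k$ is given, minimize $G(b)$ subject to $k(b)\le k$.
- (R3) For Theorem 2, minimize $R\{k(b),G(b)\}$.
- (R4) For Theorem 3, minimize $\kappa\{k(b)\}^{\beta_{G(b)}}$ subject to $G(b)\le\bar G$.

Return the selected $\theta$, or $\bar\theta$ if no pair qualifies. Only finitely many constraints in (5) are nontrivial, so the compatible pairs form an open set. A rational minimizer therefore exists whenever some pair qualifies. Taking the first one in a fixed enumeration makes the rule measurable.

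Collect the $q$ estimates in $\widehat{\boldsymbol\Theta}\in\mathbb R^{\tau\times q}$. Finally, let $\widehat{\boldsymbol\eta}$ have $q$ orthonormal columns whose span contains the columns of $\widehat{\boldsymbol\Theta}$.

## 4 Analysis of loadings with two and three pieces

Table 1 evaluates Theorem 1 in several regimes.

Table 1: Minimax rates under the conditions of Theorem 1, in units of $\sigma/\sqrt N$.

| | $G=2$ | $G=3$ | $G$ unrestricted |
|---|---|---|---|
| $k\le\sqrt p$ | $p^{-1/2}$ | $p^{-1/2}$ | $p^{-1/2}$ |
| $k\asymp p^{5/6}$ | $p^{-5/18}$ | $p^{-7/30}$ | $p^{-1/6}/\sqrt{\log p}$ |
| $k\asymp p^{11/12}$ | $p^{-2/9}$ | $p^{-1/6}$ | $p^{-1/12}/\sqrt{\log p}$ |
| $k\asymp p$ | $p^{-1/6}$ | $p^{-1/10}$ | $1/\sqrt{\log p}$ |

Two consequences, in the same units, illustrate the cost of adaptation.

- Two pieces with $k\asymp p$, and three pieces with $k\asymp p^{11/12}$, each have minimax rate $p^{-1/6}$. Their union has the slower minimax rate $p^{-7/48}$. Proposition 1 gives the lower bound and Theorem 2(a) gives the upper bound.

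- Suppose an estimator is rate optimal for two pieces with $k_2\asymp p$. Apply Proposition 1 with $k_1$ a sufficiently large multiple of $p^{5/6}$. The estimator must then have worst-case error of order at least $p^{-1/6}$ on $\mathcal P(k_1,3)$. On that class it does worse than the best estimator that ignores the pieces altogether.

## 5 Discussion

Under (C1)–(C4), a small number of pieces can improve estimation of the smooth trend by a power of $p$. However, the full improvement cannot be obtained when both $k$ and $G$ are unknown. The lower bounds apply to every estimator, so they cover any data-driven choice of the two penalties in SF-FPCA.

The results have several limitations. The dimensions $q$ and $\tau$ are fixed, and the errors are Gaussian with known variance. The estimators require a combinatorial search, and we make no claim of computational efficiency. The least favorable pieces are spatially scattered, so assuming regular boundaries might permit faster rates.

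Finally, the upper bounds require $k\le\lambda p/50$. They do not cover the fit reported by Wen et al. (2025), whose largest piece contains 34 of 95 ROIs. The lower bounds at $k=\lfloor\lambda p/50\rfloor$ remain valid for all larger $k$ by inclusion.

## Supplementary Material A: Upper bounds

Throughout, $C_0$ is taken large enough for the stated inequalities to hold.

**Lemma 1.** *In model (4), if $k(b)\le\lambda p/50$, then the true pair is compatible with probability at least $1-1/(20q)$.*

*Proof.* Let $\Delta=\bar\theta-\theta$. Compare the absolute deviation criterion at $\bar\theta$ and $\theta$, applying the triangle inequality on and off the support of $b$. Together with (C1), this gives

$$\lambda\|\Delta\|\le\langle|\mathbf M_j'\Delta|\rangle\le2\langle|z_j|\rangle+2\{k(b)/p\}\|\Delta\| .$$

Since $\mathbb E|z_j|<0.8$, Chebyshev's inequality gives $\langle|z_j|\rangle<1$ with probability at least $1-25/p$. On that event $\|\Delta\|<L$.

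Fix $\omega=l\omega_\nu$ with $|l|\le\nu$. The difference in (5) equals $\langle\xi_je^{\mathrm iw'\mathbf M_j}\rangle$, where

$$w=v-\omega\Delta,\qquad \xi_j=e^{\mathrm i\omega b_j}\big(e^{\mathrm i\omega z_j+\omega^2/2}-1\big).$$

On the preceding event, $\|w\|\le5\sqrt\nu$. The $\xi_j$ are independent and centered, with $\mathbb E|\xi_j|^2\le e^\nu$. Expanding the exponential,

$$\mathbb E\sup_{\|w\|\le5\sqrt\nu}\big|\langle\xi_je^{\mathrm iw'\mathbf M_j}\rangle\big|
\le\sum_{r\ge0}\frac{(5\sqrt\nu)^r}{r!}\,\mathbb E\big\|\langle\xi_j\mathbf M_j^{\otimes r}\rangle\big\|_F\le e^{6\nu}p^{-1/2}.$$

By Markov's inequality and a union bound, the total failure probability is at most

$$25/p+\sum_{\nu\ge1}(2\nu+1)(e^6/K)^\nu\le25/p+1/(40q)\le1/(20q).\qquad\square$$

The next lemma is deterministic and is the main step.

**Lemma 2.** *Let $(\theta_1,b_1)$ and $(\theta_2,b_2)$ be compatible, with $k(b_a)\le k_a$, $G(b_a)\le G_a$ and $k_1\le k_2\le\lambda p/50$. Put $\kappa_a=\kappa(k_a)$ and $\nu^*=\min(G_1+G_2-1,\,2G_2)$. Then*

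$$\sqrt p\,\|\theta_1-\theta_2\|\le C\max_{1\le\nu\le\nu^*}\nu^{-1/2}\kappa_2^{1/2}\kappa_1^{1/2-1/\nu},$$

*where the maximum is over integers.*

*Proof.* Write $\Delta=\theta_1-\theta_2$, $\delta=\|\Delta\|$, $d_j=\mathbf M_j'\Delta$ and $\epsilon_a=\kappa_a/\sqrt p$. We may assume $0<\delta\le2L$. Note that $k_a/p\le\epsilon_a\le\lambda/50$. Define

$$\mathcal D(\omega,v)=\big\langle e^{\mathrm iv'\mathbf M_j}\{e^{\mathrm i\omega(d_j+b_{1j})}-e^{\mathrm i\omega b_{2j}}\}\big\rangle,\qquad E(T)=\sup_{\|v\|\le2}|\mathcal D(T,v)| .$$

The quantity $\mathcal D(\omega,v)$ is $\Psi_{\theta_1,b_1}-\Psi_{\theta_2,b_2}$ evaluated at $(\omega,\,v-\omega(\theta_2-\bar\theta))$. Hence (5) gives

$$|\mathcal D(l\omega_\nu,v)|\le2K^\nu p^{-1/2}\qquad(\nu\ge1,\ |l|\le\nu,\ \|v\|\le3). \tag{6}$$

*Step 1: using sparsity.* We show that if $0<T\delta\le1$ and $F=E(T)+2\epsilon_1$, then

$$\lambda T\delta/4\le F+\sqrt{2\epsilon_2F}. \tag{7}$$

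Put $x_j=T(b_{2j}-d_j)$, and take $v=u-T\Delta$ with $\|u\|\le1$. Since $b_1$ has at most $\epsilon_1p$ nonzero entries,

$$\big|\big\langle e^{\mathrm iu'\mathbf M_j}(1-e^{\mathrm ix_j})\big\rangle\big|\le F .$$

Taking $u=0$ and the real part gives $\langle\sin^2x_j\rangle\le2\langle1-\cos x_j\rangle\le2F$. Combining $u=\Delta/\delta$ with $u=-\Delta/\delta$ gives

$$|\langle\sin(d_j/\delta)\sin x_j\rangle|\le F.$$

By the Cauchy–Schwarz inequality, the support of $b_2$ contributes at most $\sqrt{2\epsilon_2F}$ in absolute value to this average. Off that support,

$$-\sin(d_j/\delta)\sin x_j=\sin(d_j/\delta)\sin(Td_j)\ge Td_j^2/(2\delta),$$

because both arguments lie in $[-1,1]$ and have the same sign. Also $\langle d_j^21_{\{b_{2j}=0\}}\rangle\ge(\lambda-\epsilon_2)\delta^2\ge\lambda\delta^2/2$. This proves (7).

*Step 2: using the number of pieces.* Let $\nu=\nu^*$, $\omega=\omega_\nu$ and $K_1=8eK$. We show that

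$$E(m\omega)\le(K_1m/\nu)^\nu p^{-1/2}\quad\text{for integers }m>\nu\text{ with }m\omega\delta\le1. \tag{8}$$

Let $S_r$ denote the sum of all monomials of degree $r$ in its arguments. Newton's interpolation formula, which allows repeated nodes, reads

$$w^m=\sum_{l=0}^rS_{m-l}(w_0,\dots,w_l)\prod_{s<l}(w-w_s)+S_{m-r-1}(w_0,\dots,w_r,w)\prod_{s\le r}(w-w_s). \tag{9}$$

The polynomial $S_{m-l}(w_0,\dots,w_l)$ has $\binom ml$ monomials. Denote the first sum in (9) by $Q$. For $r\le\nu$, it is homogeneous of degree $m$ in $(w,w_0,\dots,w_r)$ and has degree at most $\nu$ in $w$. The absolute values of its coefficients sum to at most

$$\sum_{l\le\nu}2^l\binom ml\le(2em/\nu)^\nu=:\Lambda .$$

List the values of $b_a$, including zero, as $G_a$ levels, with repetitions if necessary.

Suppose first that $\nu=G_1+G_2-1$. For ROI $j$, use $r=\nu$. Take the nodes $e^{\mathrm i\omega(d_j+\mu)}$ for the levels $\mu$ of $b_1$, and $e^{\mathrm i\omega\mu}$ for the levels $\mu$ of $b_2$. The remainder in (9) vanishes at $w=e^{\mathrm i\omega(d_j+b_{1j})}$ and at $w=e^{\mathrm i\omega b_{2j}}$. At both points, therefore,

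$$w^m=\sum_{l=0}^{\nu}\sum_{s=0}^m c_{ls}\,w^le^{\mathrm is\omega d_j},\qquad\sum_{l,s}|c_{ls}|\le\Lambda ,$$

with coefficients that do not depend on $j$. It follows that

$$\mathcal D(m\omega,v)=\sum_{l,s}c_{ls}\,\mathcal D(l\omega,\,v+s\omega\Delta).$$

For $\|v\|\le2$ we have $\|v+s\omega\Delta\|\le3$, so (6) proves (8).

Suppose next that $\nu=2G_2$. Use $r=\nu-1$, taking each node $e^{\mathrm i\omega\mu}$ twice as $\mu$ ranges over the levels of $b_2$. On the unit circle, the remainder in (9) has modulus at most $\binom m\nu W(w)$, where

$$W(w)=\prod_\mu|w-e^{\mathrm i\omega\mu}|^2 .$$

On the circle, $W$ is a Laurent polynomial of degree $G_2$ whose coefficients have absolute sum at most $2^\nu$. It vanishes at every $e^{\mathrm i\omega b_{2j}}$. Hence (6), with $v=0$, gives

$$\big\langle W(e^{\mathrm i\omega(d_j+b_{1j})})\big\rangle\le2^\nu\cdot2K^\nu p^{-1/2}.$$

The remainder thus contributes at most $2\Lambda K^\nu p^{-1/2}$ to $|\mathcal D(m\omega,v)|$. By (6), the same bound holds for the contribution of $Q$. This proves (8) again.

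*Step 3: choosing the frequency.* Let $\nu_0=\max(1,\lfloor\log\kappa_1/\log K_1\rfloor)$, and choose $\nu$ and $m^*$ as follows.

- If $\nu^*\ge\nu_0$, set $\nu=m^*=\nu_0$. Then $\kappa_1^{1/\nu}\le K_1^2$.
- If $\nu^*<\nu_0$, set $\nu=\nu^*$ and $m^*=\lfloor\nu\kappa_1^{1/\nu}/K_1\rfloor$. Then $K_1^\nu\le\kappa_1$ and $m^*\ge\nu$.

In both cases $m^*\ge\nu\kappa_1^{1/\nu}/K_1^2$.

Let $1\le m\le m^*$ satisfy $m\omega_\nu\delta\le1$. Using (6) when $m\le\nu$ and (8) otherwise,

$$E(m\omega_\nu)\le\max(K_1p^{-1/2},\epsilon_1)\le\min(\lambda/50,\,K_1\epsilon_1).$$

Since $4(3+\sqrt6)/50<1/2$, inequality (7) yields

$$m\omega_\nu\delta\le\min\big(1/2,\ C\sqrt{\epsilon_1\epsilon_2}\big). \tag{10}$$

The hypothesis $m\omega_\nu\delta\le1$ holds at $m=1$, and (10) at $m$ implies it at $m+1$. By induction, (10) holds at $m^*$. Therefore $\delta\le C\sqrt{\epsilon_1\epsilon_2}\,\nu^{-1/2}\kappa_1^{-1/\nu}$ with $\nu\le\nu^*$, as required. $\square$

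**Proof of the upper bounds in Theorems 1–3.** We first bound the error $\delta=\|\widehat\theta-\theta\|$ in one column, on the event of Lemma 1. Considering $\nu=2g-1$ and $\nu=2g-2$ separately shows that

$$\max_{1\le\nu\le2G-1}\nu^{-1/2}\kappa(k)^{1-1/\nu}\le R(k,G). \tag{11}$$

Under (R1) or (R2), the selected vector satisfies the same bounds $k$ and $G$ as the true one. Lemma 2 and (11) give $\sqrt p\,\delta\le CR(k,G)$.

Under (R3) or (R4), label the true and selected vectors so that $k_1=k(b_1)\le k_2=k(b_2)$. Put $G_1=G(b_1)$ and $g=G(b_2)\ge2$. In Lemma 2, the terms with $2\le\nu\le2g-1$ are at most $R(k_2,g)$ by (11). The term with $\nu=1$ is at most $\kappa_2^{1/2}\le\sqrt2R(k_2,g)$. The term with $\nu=2g$ occurs only when $G_1>g$. Thus

$$\sqrt p\,\delta\le CR(k_2,g)+C\,1_{\{G_1>g\}}\,g^{-1/2}\kappa_2^{1/2}\kappa_1^{(g-1)/(2g)}. \tag{12}$$

For (R3), both vectors have criterion at most $\rho=R(k,G)\ge1$. If $G_1>g$, then

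$$\kappa_2\le(\sqrt g\,\rho)^{(2g-1)/(2g-2)},\qquad\kappa_1\le(\sqrt{g+1}\,\rho)^{(2g+1)/(2g)} .$$

The last term of (12) is consequently at most $Cg^{-1/2}(\sqrt{g+1}\,\rho)^{\gamma_g}$, where

$$\gamma_g=\frac{2g-1}{4(g-1)}+\frac{(g-1)(2g+1)}{4g^2}=1+\frac1{4g^2(g-1)}\le\frac{17}{16}.$$

Since $g^{-1/2}(g+1)^{\gamma_g/2}$ is bounded in $g$, we obtain $\sqrt p\,\delta\le C\rho^{17/16}$.

For (R4), both vectors have criterion at most $\rho=\kappa(k)^{\beta_G}\ge1$. The first condition in (3) gives $R(k_2,g)\le\kappa_2^{\beta_g}\le\rho$. If $G_1>g$, then $\kappa_1\le\rho^{1/\beta_{g+1}}$, and the second condition bounds the last term of (12) by $C\rho$.

It remains to pass from (4) to (1). Put $\mathbf C_1=(\mathbf B+\mathbf M\boldsymbol\eta)_{J_1}$. Keeping only the rows where $\mathbf B$ vanishes shows that $\mathbf C_1'\mathbf C_1\succeq(\lambda p-k)\mathbf I_q\succeq(\lambda p/2)\mathbf I_q$. By the optimality of the truncated singular value decomposition in operator norm,

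$$\|\mathbf C_1\mathbf H'(\mathbf I-\mathbf V\mathbf V')\|\le2\|\mathbf U_{J_1}\| .$$

The Gaussian bound $\mathbb P\{\|\mathbf U\|>\sigma(\sqrt N+\sqrt p+x)\}\le e^{-x^2/2}$ (Davidson and Szarek, 2001) gives $\|\mathbf U_{J_1}\|\le2\sigma(\sqrt N+\sqrt p)$ with probability at least $0.99$. On this event, $\|\mathbf H'(\mathbf I-\mathbf V\mathbf V')\|\le\sqrt{\lambda N}/2$ for $N,p\ge C_0$. Condition (C3) then implies $\|\mathbf A^{-1}\|\le2\sigma/\sqrt{\lambda N}$. Since $(\mathbf I-\widehat{\boldsymbol\eta}\widehat{\boldsymbol\eta}')\widehat{\boldsymbol\Theta}=\mathbf 0$,

$$\ell(\widehat{\boldsymbol\eta},\boldsymbol\eta)=\sqrt2\,\|(\mathbf I-\widehat{\boldsymbol\eta}\widehat{\boldsymbol\eta}')\boldsymbol\eta\|_F\le\sqrt2\,\|\mathbf A^{-1}\|\,\|\widehat{\boldsymbol\Theta}-\boldsymbol\eta\mathbf A\|_F .$$

Apply Lemma 1 to all $q$ columns, conditionally on $\mathbf X_{J_1}$. The claimed bounds follow with probability at least $0.94$. $\square$

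## Supplementary Material B: Lower bounds

**Lemma 3.** *Let $0<\delta\le1$, $d=\delta\mathbf M\mathbf e_0$ and $z\sim\mathcal N(0,\mathbf I_p)$. Let $b_1,b_2$ be random vectors independent of $z$, with $\mathbb P\{k(b_a)\le k_a,\ G(b_a)\le G_a\}\ge0.99$. Suppose the Kullback–Leibler divergence of the law of $d+b_1+z$ from that of $b_2+z$ is at most $10^{-4}$. Then no estimator has inflation at most $\delta\sqrt{\lambda p}/2$ on $\mathcal P(k_1,G_1)\cup\mathcal P(k_2,G_2)$.*

*Proof.* Put $\alpha=\|\mathbf H_{\cdot1}\|/\sigma$ and $s=\delta/\alpha$. By (C3), $\sigma\delta\sqrt{\lambda/N}\le s\le1$. Since $\tau>q$, we can extend $\mathbf e_0$ to an orthonormal family $\mathbf e_0,\dots,\mathbf e_q$.

Let $\boldsymbol\eta_1$ and $\boldsymbol\eta_2$ have first columns $\sqrt{1-s^2/4}\,\mathbf e_1\pm(s/2)\mathbf e_0$, respectively, and remaining columns $\mathbf e_2,\dots,\mathbf e_q$. Then

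$$\ell(\boldsymbol\eta_1,\boldsymbol\eta_2)^2=2s^2(1-s^2/4)>s^2.$$

Under hypothesis $a$, take $\boldsymbol\eta=\boldsymbol\eta_a$ and $\mathbf B=(b_a/\alpha,\mathbf 0,\dots,\mathbf 0)$.

Subtract $\mathbf M\boldsymbol\eta_2\mathbf H'$ from the data and multiply on the right by $\mathbf H_{\cdot1}/(\sigma\|\mathbf H_{\cdot1}\|)$. The result is $d+b_1+z$ under the first hypothesis and $b_2+z$ under the second. The orthogonal component of the data is independent noise with the same law under both. By Pinsker's inequality, the two error probabilities of any test sum to at least $0.99$.

An estimator with the stated inflation would have loss at most $s/2$ with probability at least $0.89$ under each hypothesis. Choosing the nearer of $\boldsymbol\eta_1$ and $\boldsymbol\eta_2$ would give total error at most $0.22$, a contradiction. $\square$

We now construct the random vectors. Let $\mathcal S_1,\mathcal S_2\subset\mathbb R$ be finite sets containing zero, and put $\nu=|\mathcal S_1|+|\mathcal S_2|-1$. Suppose that, for $0<t\le t_0$, the sets $t+\mathcal S_1$ and $\mathcal S_2$ are disjoint and their points alternate along the line. Give each point $x$ of their union the weight

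$$w(x)=\prod_{x'\ne x}|x-x'|^{-1}.$$

A divided difference of order $\nu$ annihilates polynomials of smaller degree, and its coefficients are the $w(x)$ with alternating signs. Hence

$$\sum_{x\in t+\mathcal S_1}w(x)x^l=\sum_{x\in\mathcal S_2}w(x)x^l\qquad(0\le l<\nu).$$

Dividing by the common total weight gives probability measures $\pi_1^t$ on $t+\mathcal S_1$ and $\pi_2^t$ on $\mathcal S_2$. Their moments of order less than $\nu$ agree, and the mass of any point $x$ is at most $w(x)/w(0)$. For $t=0$, let both measures be the point mass at zero.

**Lemma 4.** *In this construction, let $g\ge2$, $\nu\in\{2g-1,2g\}$, $t_0\le1$ and $\sqrt p\le k_1\le k_2\le p$. Suppose that, for $0<t\le t_0$,*

$$\pi_1^t(x\ne t)\le\frac{k_1}{100p},\qquad\pi_2^t(x\ne0)\le\frac{k_2}{100p},\qquad\int|x|^l\,d(\pi_1^t+\pi_2^t)\le\frac{k_1}p(2g)^l\quad(l\ge2). \tag{13}$$

*Then no estimator has inflation at most $\sqrt{\lambda p}\,t_0\,\kappa(k_1)^{-1/\nu}/(40\sqrt g)$ on $\mathcal P(k_1,|\mathcal S_1|)\cup\mathcal P(k_2,|\mathcal S_2|)$.*

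*Proof.* Put $\kappa_1=k_1/\sqrt p$, $D=\kappa_1^{-1/\nu}/(20\sqrt g)$ and $\delta=t_0D$. By (C1) and (C2), $t_j=t_0\mathbf M_j'\mathbf e_0$ lies in $[0,t_0]$. Draw $x_{aj}\sim\pi_a^{t_j}$ independently, and set

$$b_{1j}=D(x_{1j}-t_j),\qquad b_{2j}=Dx_{2j}.$$

The entries of $b_a$ lie in the fixed set $D\mathcal S_a$. By (13) and Markov's inequality, $k(b_a)\le k_a$ with probability at least $0.99$.

The $j$th coordinates of the two vectors in Lemma 3 are $Dx_{aj}+z_j$, with densities $f_1$ and $f_2$, say. Let $\varphi$ be the standard normal density. Then $f_2\ge\varphi/2$ by (13). The Hermite expansion of $\varphi(y-x)/\varphi(y)$ gives

$$\int\frac{(f_1-f_2)^2}{f_2}\le2\sum_{l\ge\nu}\frac{D^{2l}}{l!}\Big\{\int x^l\,d(\pi_1^{t_j}-\pi_2^{t_j})\Big\}^2\le\frac{2\kappa_1^2}{p}\sum_{l\ge\nu}\Big\{\frac{e(2gD)^2}{\nu}\Big\}^l ,$$

where we used $l!\ge(\nu/e)^l$. The last ratio in braces is at most $0.028\,\kappa_1^{-2/\nu}$, and $\nu\ge3$. The bound is therefore at most $10^{-4}/p$. Kullback–Leibler divergence is bounded by chi-squared divergence and adds over independent coordinates, so Lemma 3 applies. $\square$

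**Proof of Theorem 1(b).** Lemma 3 with $b_1=b_2=0$ and $\delta=1/(100\sqrt p)$ gives the term $g=1$ in (2). This settles the case $k<\sqrt p$.

Now let $k\ge\sqrt p$ and $2\le g\le G$. Put $r=g-1$, and let $O$ be the set of odd integers in $(-2r,2r)$. This choice of nodes is suggested by Riesz's interpolation formula for a derivative. Take

$$\mathcal S_2=\{0\}\cup\{x\in O:x\equiv1\bmod 4\},\qquad\mathcal S_1=-\mathcal S_2,\qquad t_0=\frac k{2000p}.$$

Each set has $g$ points, so $\nu=2g-1$. The points $\dots,-3,-1+t,0,t,1,3+t,\dots$ alternate as required.

For $x\in O$, put $\tilde x=x$ if $x\equiv1\bmod 4$, and $\tilde x=x+t$ otherwise. Then

$$\frac{w(\tilde x)}{w(0)}=\frac{t}{|\tilde x|\,|\tilde x-t|}\cdot\frac{\prod_{x'\in O}|\tilde x'|}{\prod_{x'\in O\setminus\{x\}}|\tilde x-\tilde x'|}. \tag{14}$$

The first factor is at most $2t/x^2$. To bound the second uniformly in $g$, we use the Wallis inequalities

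$$\frac1{4m}\le\Big\{\frac{(2m-1)!!}{(2m)!!}\Big\}^2\le\frac1{2m+1}\qquad(m\ge1).$$

At $t=0$, the numerator of the second factor is $\{(2r-1)!!\}^2$, and its denominator is at least $2^{2r-1}r!(r-1)!$. Their ratio is at most $2r/(2r+1)<1$.

The shift by $t$ multiplies the numerator by at most $\exp\{t(-1+1/3-1/5+\cdots)\}\le1$, where the sum has $r$ terms.

In the denominator, the shift affects only those $x'$ in the residue class opposite to that of $x$. Each such term is multiplied by $1\pm t/(x-x')$, with the same sign for all $x'$. Pair $x'$ with $2x-x'$ whenever both lie in $O$. The paired multipliers have product at least

$$1-t^2\sum_{m\ge1}(4m-2)^{-2}\ge0.9.$$

At most $|x|$ points are unpaired, and they lie at distinct even distances from $x$. Their multipliers have product at least

$$\prod_{m=1}^{|x|}\Big(1-\frac1{2m}\Big)\ge\frac1{2\sqrt{|x|}}.$$

Thus (14) is at most $5t|x|^{-3/2}$. Summing over $O$, the points other than $0$ and $t$ have total mass at most $20t$ under $\pi_1^t+\pi_2^t$. All points lie in $[-2g,2g]$, so (13) holds with $k_1=k_2=k$.

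Lemma 4 now rules out inflation $c\,g^{-1/2}\kappa(k)^{1-1/(2g-1)}$ on $\mathcal P(k,g)\subseteq\mathcal P(k,G)$, with $c$ independent of $g$. Maximizing over $g$ completes the proof. $\square$

**Proof of Proposition 1.** Put $x_0=\frac12\sqrt{k_1/k_2}$ and $t_0=a_g\sqrt{k_1k_2}/p$, where $a_g\le1/4$ is a small positive constant depending only on $g$. Then $t_0\le x_0/2$. Take

$$\mathcal S_1=\{0\}\cup\{2m-1:0\le m\le g-1\},\qquad\mathcal S_2=\{x_0\}\cup\{2m:0\le m\le g-2\}.$$

These sets have $g+1$ and $g$ points, so $\nu=2g$. For $0<t\le t_0$, the points of $t+\mathcal S_1$ and $\mathcal S_2$ alternate, beginning with

$$-1+t<0<t<x_0<1+t .$$

Call a point *far* if it is not $0$, $t$ or $x_0$. Every distance from a far point to another point lies in $[1/2,2g]$. Up to constants depending on $g$, therefore,

$$w(0)\asymp(tx_0)^{-1},\qquad w(x_0)\asymp x_0^{-2},\qquad w(x)\asymp1\ \text{ for far }x .$$

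Hence $x_0$ has mass at most $C_gt/x_0$, and the far points have total mass at most $C_gtx_0$. For $l\ge2$, it follows that

$$\int|x|^l\,d(\pi_1^t+\pi_2^t)\le t^l+C_gtx_0^{l-1}+C_gtx_0(2g)^l\le(1+2C_g)\,tx_0(2g)^l .$$

Since $t_0/x_0=2a_gk_2/p$ and $t_0x_0=a_gk_1/(2p)$, condition (13) holds for small enough $a_g$. Finally, $\sqrt p\,t_0=a_g\sqrt{\kappa(k_1)\kappa(k_2)}$, so Lemma 4 gives the result. $\square$

**Proof of necessity in Theorem 3.** Let $k_2=\lfloor\lambda p/50\rfloor$. If the first condition in (3) fails for some $g$, Theorem 1(b) on $\mathcal P(k_2,g)$ gives a contradiction as $p\to\infty$.

Suppose the second condition fails for some $g$. Put

$$\rho=\kappa(k_2)^{\beta_g},\qquad k_1=\lceil\sqrt p\,\rho^{1/\beta_{g+1}}\rceil .$$

Since $\beta_g\le\beta_{g+1}$, we have $\sqrt p\le k_1\le k_2$. The assumed estimator would have inflation $O(\rho)$ on both $\mathcal P(k_1,g+1)$ and $\mathcal P(k_2,g)$. Proposition 1 rules out inflation

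$$c_g\,\rho^{\,1/(2\beta_g)+(g-1)/(2g\beta_{g+1})}$$

on their union. The exponent exceeds one and $\rho\to\infty$, a contradiction. $\square$

**Proof of Theorem 2(b).** Take $\bar G=3$, $\beta_2=2\gamma/3$ and $\beta_3=4\gamma/5$. Then $R(k,G)^\gamma\le\kappa(k)^{\beta_G}$ for $G=2,3$. However,

$$\frac2{\beta_2}+\frac1{\beta_3}=\frac{17}{4\gamma}>4,$$

so (3) fails and Theorem 3 applies. $\square$
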